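# Hyperbolic Ordinal Embedding of Trees by Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal embedding of a tree places its vertices in a metric space so that every strict comparison between two tree distances is preserved. Suzuki et al. (2019) proved that every finite tree has such an embedding in the hyperbolic plane, relying on Sarkar's recursive low-distortion construction. We give a direct proof. We use the vertices on the path from the root as the coefficients of a polynomial, append the imaginary unit as a last coefficient, and evaluate at a small positive number. This gives a point of the upper half-plane, and the theorem follows by finding the first coefficient at which two polynomials differ. The only geometric input is the distance formula, which we also verify.

**Keywords:** Ordinal Embedding, Hyperbolic Plane, Trees, Upper Half-plane Model

## 1. Introduction

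This paper concerns ordinal embedding when the objects $1,\dots,N$ are the vertices of a tree $\mathcal G$ and their dissimilarity is the graph distance $d_{\mathcal G}$. The task is to find points $\boldsymbol x_1,\dots,\boldsymbol x_N$ of a metric space such that

$$d_{\mathcal G}(u,v)<d_{\mathcal G}(u',v')\ \Longrightarrow\ d(\boldsymbol x_u,\boldsymbol x_v)<d(\boldsymbol x_{u'},\boldsymbol x_{v'})\tag{1}$$

for all vertices $u,v,u',v'$. The main theorem of Suzuki et al. (2019, Theorem 3) says that this is always possible in the hyperbolic plane. Their Theorem 8 adds that no fixed Euclidean dimension suffices for all trees.

They obtain the main theorem from the result of Sarkar (2011) that a rescaled tree embeds in the hyperbolic plane with distortion arbitrarily close to 1. The work lies in that result. The tree is drawn edge by edge, and one must then show that the endpoints of each broken geodesic in the drawing are almost as far apart as its length.

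We avoid this work by matching two formulas. Suppose that the paths from the root to $u$ and $v$ have $a$ and $b$ vertices, of which $m$ are shared. Then $d_{\mathcal G}(u,v)=a+b-2m$. In the upper half-plane, the distance between $z$ and $w$ is an increasing function of $|z-w|^2/(\operatorname{Im}z\operatorname{Im}w)$. It is therefore enough to find points with heights $t^a$ and $t^b$ whose difference has order $t^m$ as $t\to0^+$. Two polynomials that share exactly their first $m$ coefficients have such a difference.

The paper makes two contributions.

- We prove the main theorem for all finite trees and all quadruplet comparisons from one formula, (4), and one identity, (6). The complete proof is in Section A of the Supplementary Materials below.
- We show that the same identity gives an explicit value of $t$ and an additive distortion bound, both depending only on the maximum degree.

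For completeness, we also prove the Euclidean theorem, by a known argument.

## 2. Related Work

Several constructions draw a tree in the hyperbolic plane one edge at a time. Sarkar (2011) keeps subtrees in separated cones, which also gives a Delaunay property that we do not seek. Sala et al. (2018) implement his construction by circle inversions and extend it to higher dimensions. Eppstein and Goodrich (2008) draw the binary tree using ideal heptagons and buffer zones, and note that wide enough zones preserve the order of tree distances in a bounded range. There are also exact constructions in which the hyperbolic cosine of the distance is an exponential of the tree distance (Burger et al., 2005; Putinar and Vishwakarma, 2026). These use a new dimension for each edge, so they do not give the planar theorem.

The closest earlier work encodes the branches of a tree at successively smaller scales of one coordinate, and that idea is not ours. Following Polterovich and Shnirelman (1998), Dyubina and Polterovich (2001) realize a universal real tree as a limit of rescaled configurations in a negatively curved manifold. Their result implies the theorem considered here. Their written proof uses broken geodesics and angle estimates. For the plane, they also state a polar-coordinate formula whose angle is an exponentially weighted integral of branch labels, leaving its asymptotic verification to the reader. Our formula can be viewed as a discrete half-plane relative of theirs. Brudnyi and Brudnyi (2007, Section 7) assign squares in the upper half-plane to the vertices of a regular rooted tree, level by level, and compare the tree distance with an auxiliary distance between their centers. The principle that orders of vanishing turn hyperbolic distance into tree distance underlies the tree of a non-Archimedean hyperbolic plane (Brumfiel, 1988).

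What we add is a form of these ideas whose whole verification is a comparison of coefficients. None of the results above is used in our proofs.

## 3. Hyperbolic Geometry

This section fixes notation and derives the one geometric formula that we need.

**Notations** We write $[N]=\{1,\dots,N\}$, $\mathrm i=\sqrt{-1}$, and $\mathbb U=\{z\in\mathbb C\mid\operatorname{Im}z>0\}$. The maximum degree of a graph $\mathcal G$ is $\deg(\mathcal G)$.

**Hyperbolic Geometry in Coordinate Space** Suzuki et al. (2019) use the hyperboloid model

$$\mathbb H^2=\{\boldsymbol x\in\mathbb R^3\mid\langle\boldsymbol x,\boldsymbol x\rangle=1,\ x^0>0\},\qquad d_{\mathbb H^2}(\boldsymbol x,\boldsymbol y)=\operatorname{arcosh}\langle\boldsymbol x,\boldsymbol y\rangle,$$

where we put $\langle\boldsymbol x,\boldsymbol y\rangle=x^0y^0-x^1y^1-x^2y^2$. The standard half-plane coordinates are given by

$$\Phi(z)=\frac{\left(|z|^2+1,\ |z|^2-1,\ 2\operatorname{Re}z\right)}{2\operatorname{Im}z},\qquad z\in\mathbb U.$$

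Expanding the product gives

$$\langle\Phi(z),\Phi(w)\rangle=\frac{|z|^2+|w|^2-2\operatorname{Re}z\operatorname{Re}w}{2\operatorname{Im}z\operatorname{Im}w}=1+\frac12Q(z,w),\tag{2}$$

where

$$Q(z,w):=\frac{|z-w|^2}{\operatorname{Im}z\operatorname{Im}w}.\tag{3}$$

Taking $w=z$ shows that $\Phi(z)\in\mathbb H^2$. By (2), the distance $d_{\mathbb H^2}(\Phi(z),\Phi(w))$ is a strictly increasing function of $Q(z,w)$.

## 4. Hyperbolic Ordinal Embedding

The vertices are already integers, so they can serve as coefficients.

**Definition 1 (Polynomial Embedding)** *Let $\mathcal G$ be a tree on $[N]$, rooted at any vertex. For $v\in[N]$, let $v_0,v_1,\dots,v_{a-1}=v$ be the path from the root to $v$, and put*

$$z_v(t):=v_0+v_1t+\dots+v_{a-1}t^{a-1}+\mathrm i\,t^{a}.\tag{4}$$

*For $t>0$ we have $\operatorname{Im}z_v(t)=t^a>0$. The polynomial embedding with parameter $t$ is $\boldsymbol x_v:=\Phi(z_v(t))\in\mathbb H^2$.*

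For example, let the root 1 have children 2 and 3, and let 4 be a child of 2. Then

$$z_3=1+3t+\mathrm it^2,\qquad z_4=1+2t+4t^2+\mathrm it^3.$$

As $t\to0^+$, we get $Q(z_3,z_4)\sim t^2/(t^2\cdot t^3)=t^{-3}$, in agreement with $d_{\mathcal G}(3,4)=3$.

## 5. Hyperbolic vs. Euclidean

We now state the results. Theorems 3 and 8 and Corollaries 4 and 9 are due to Suzuki et al. (2019) and carry the same numbers there. Our statement of Theorem 3 also names the embedding.

### Preliminary: Graphical Ordinal Data

**Definition 2** *Graphical ordinal data (GOD) of $\mathcal G$ are a finite sequence $\mathcal S$ of items $(((u,v),(u',v')),y)$ with*

$$y=\operatorname{sgn}\big(d_{\mathcal G}(u,v)-d_{\mathcal G}(u',v')\big)\in\{-1,+1\}.$$

*They are graphical ordinal triplet data (GOTD) if $u=u'$ in every item. GOD or GOTD are complete if they contain every comparison of the permitted form, in at least one of its two orders. Points $(\boldsymbol x_v)_{v\in[N]}$ of a metric space are non-contradictory to $\mathcal S$ if every item satisfies $\operatorname{sgn}(d(\boldsymbol x_u,\boldsymbol x_v)-d(\boldsymbol x_{u'},\boldsymbol x_{v'}))=y$.*

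Since $y\ne0$, equal tree distances impose no constraint. An embedding that satisfies (1) is therefore non-contradictory to all GOD of $\mathcal G$.

### Hyperbolic Space Case

**Theorem 3** *Every tree $\mathcal G$ on $[N]$ has an embedding in $\mathbb H^2$ that is non-contradictory to all GOD of $\mathcal G$. Specifically, the polynomial embedding satisfies (1) for all sufficiently small $t>0$.*

**Corollary 4** *The same embedding is non-contradictory to all GOTD of $\mathcal G$.*

Theorem 3 is proved in Section A, and Corollary 4 is its special case $u=u'$. Both hold in every hyperbolic space of dimension at least 2, by appending zero coordinates.

The next statement, proved in Section B, is a quantitative refinement. It is not needed for Theorem 3.

**Proposition 5** *Let $\mathcal G$ be a rooted tree with $\Delta=\deg(\mathcal G)\ge1$. Label its vertices by elements of $\{0,\dots,\Delta-1\}$ so that siblings have distinct labels, and replace each coefficient $v_r$ in (4) by its label. If $0<t<(2\Delta+1)^{-2}$, then the resulting embedding satisfies (1), and for all $u,v$,*

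$$\big|\,d_{\mathbb H^2}(\boldsymbol x_u,\boldsymbol x_v)-d_{\mathcal G}(u,v)\log(1/t)\,\big|\le2\log(\Delta+1).\tag{5}$$

**Remark 6** *Dividing (5) by $\log(1/t)$ and letting $t\to0^+$ shows that the multiplicative distortion tends to 1. Thus low distortion for unweighted trees, which was the input to the original proof, is here a by-product.*

### Euclidean Space Case

**Definition 7** *For $D\ge1$, let $M_D$ be the largest number of unit vectors in $\mathbb R^D$ whose pairwise angles all exceed $\pi/3$. This is the packing number $M(\mathbb S^{D-1},d_{\mathbb S^{D-1}},\pi/3)$ of Suzuki et al. (2019).*

**Theorem 8** *If a tree $\mathcal G$ has $\deg(\mathcal G)>M_D$, then its complete GOTD admit no non-contradictory embedding in $\mathbb R^D$.*

**Corollary 9** *Under the same assumption, neither do its complete GOD.*

Theorem 8 is proved in Section C. Corollary 9 follows because complete GOD contain every triplet comparison. We claim no novelty for this proof. It is the familiar angle argument for a star, used for example by Eppstein and Goodrich (2008) for greedy drawings.

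**Remark 10 (What is simplified in Theorem 3)** *The proof treats each pair of vertices directly. It needs no recursive placement, no separation of cones, no angle or triangle estimate, and no control of errors along a path. The final coefficient $\mathrm i$ does two jobs: it fixes the height of a point exactly, and it marks the end of the root path by a symbol that is not a vertex. As a result, one computation covers all pairs, whether or not one vertex is an ancestor of the other.*

## 6. Conclusion

We have proved that every finite tree has an ordinal embedding in the hyperbolic plane by reading root paths as polynomials. The tree distance appears as the order of a pole in the half-plane distance formula, so all strict comparisons are preserved once the parameter is small.

## References

A. Brudnyi and Yu. Brudnyi. Metric spaces with linear extensions preserving Lipschitz condition. *American Journal of Mathematics*, 129, 2007. arXiv:math/0404304.

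G. W. Brumfiel. The tree of a non-Archimedean hyperbolic plane. In *Geometry of Group Representations*, Contemporary Mathematics 74, 1988.

M. Burger, A. Iozzi, and N. Monod. Equivariant embeddings of trees into hyperbolic spaces. *International Mathematics Research Notices*, 2005. arXiv:math/0404530.

A. Dyubina and I. Polterovich. Explicit constructions of universal $\mathbb R$-trees and asymptotic geometry of hyperbolic spaces. *Bulletin of the London Mathematical Society*, 33, 2001. arXiv:math/9904133.

D. Eppstein and M. T. Goodrich. Succinct greedy graph drawing in the hyperbolic plane. In *International Symposium on Graph Drawing*, 2008. arXiv:0806.0341.

I. Polterovich and A. Shnirelman. On the asymptotic geometry of the hyperbolic plane. arXiv:math/9806106, 1998.

M. Putinar and P. K. Vishwakarma. Hyperbolic distance matrix completion. arXiv:2609.10403, 2026.

F. Sala, C. De Sa, A. Gu, and C. Ré. Representation tradeoffs for hyperbolic embeddings. In *International Conference on Machine Learning*, 2018. arXiv:1804.03329.

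R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. In *International Symposium on Graph Drawing*, pages 355–366, 2011.

A. Suzuki, J. Wang, F. Tian, A. Nitanda, and K. Yamanishi. Hyperbolic ordinal embedding. In *Asian Conference on Machine Learning*, 2019.

## Supplementary Materials

### A. Proof of Theorem 3

Let $u\ne v$. Suppose that their root paths have $a$ and $b$ vertices and share exactly the first $m$, so that $d_{\mathcal G}(u,v)=a+b-2m$. The polynomials $z_u$ and $z_v$ have the same coefficients below degree $m$. Their coefficients of degree $m$ differ, being either two distinct vertices or one vertex and $\mathrm i$. Hence $z_u-z_v=t^mp_{uv}(t)$ for a polynomial $p_{uv}$ with $p_{uv}(0)\ne0$, and

$$Q(z_u,z_v)=\frac{t^{2m}|p_{uv}(t)|^2}{t^a\,t^b}=|p_{uv}(t)|^2\;t^{-d_{\mathcal G}(u,v)}.\tag{6}$$

This identity also holds for $u=v$, with $p_{uu}=0$.

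Now let $d_{\mathcal G}(u,v)<d_{\mathcal G}(u',v')$. Then $u'\ne v'$, so $p_{u'v'}(0)\ne0$ and

$$\frac{Q(z_u,z_v)}{Q(z_{u'},z_{v'})}=\left|\frac{p_{uv}(t)}{p_{u'v'}(t)}\right|^2t^{\,d_{\mathcal G}(u',v')-d_{\mathcal G}(u,v)}\longrightarrow0\qquad(t\to0^+).\tag{7}$$

There are finitely many such ratios, so for all sufficiently small $t$ they are all less than 1. Since hyperbolic distance is strictly increasing in $Q$, this proves (1). ∎

### B. Proof of Proposition 5

The labels exist because each vertex has at most $\Delta$ children. When the first differing coefficients in Section A are both vertices, those vertices are siblings and so have distinct labels. Hence (6) remains valid, with $p_{uv}(0)\neq0$ for $u\ne v$.

All coefficients of each $z_v$ now lie in $\{0,\dots,\Delta-1,\mathrm i\}$. Any two distinct elements of this set are at distance between 1 and $\Delta$. For $u\ne v$, it follows that $1\le|p_{uv}(0)|\le\Delta$ and

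$$|p_{uv}(t)-p_{uv}(0)|\le\frac{\Delta t}{1-t}\le\frac12 .$$

Therefore

$$\tfrac12\le|p_{uv}(t)|\le\Delta+\tfrac12.\tag{8}$$

Each ratio in (7) is then at most $(2\Delta+1)^2t<1$, which proves (1).

Inequality (5) is trivial for $u=v$. Otherwise, write $\rho=d_{\mathbb H^2}(\boldsymbol x_u,\boldsymbol x_v)$, $n=d_{\mathcal G}(u,v)\ge1$ and $Q=Q(z_u,z_v)$. By (2), $e^\rho+e^{-\rho}=Q+2$, so $Q\le e^\rho\le Q+2$. Multiplying by $t^n$ and using (6), (8) and $t<1/9$ gives

$$(\Delta+1)^{-2}\le\tfrac14\le e^\rho t^n\le\left(\Delta+\tfrac12\right)^2+2t\le(\Delta+1)^2 .$$

Taking logarithms yields (5). ∎

### C. Proof of Theorem 8

Suppose that a non-contradictory embedding in $\mathbb R^D$ exists. Choose a vertex $c$ of degree greater than $M_D\ge1$, and translate so that $\boldsymbol x_c=\boldsymbol 0$. Let $u,v$ be any two distinct neighbors of $c$, named so that $\|\boldsymbol x_u\|\le\|\boldsymbol x_v\|$. Since $d_{\mathcal G}(v,c)=1<2=d_{\mathcal G}(v,u)$, the complete GOTD force $\|\boldsymbol x_v\|<\|\boldsymbol x_v-\boldsymbol x_u\|$. Squaring gives

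$$2\,\boldsymbol x_u^\top\boldsymbol x_v<\|\boldsymbol x_u\|^2\le\|\boldsymbol x_u\|\,\|\boldsymbol x_v\|.$$

Thus both vectors are nonzero and the angle between them exceeds $\pi/3$. Normalizing the vectors of all neighbors of $c$ gives more than $M_D$ unit vectors with pairwise angles above $\pi/3$, a contradiction. ∎
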